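# The Limits of the Zero/Nonzero/Arbitrary Framework for Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, van Waarde, Trentelman and Camlibel showed that strong structural controllability can be tested in polynomial time if each entry of the system matrices is specified as zero, nonzero or arbitrary. We determine what happens when any fixed finite family of intervals, with rational or infinite endpoints, is added to these three symbols. With the numbers of states and inputs unrestricted, there are three cases, which can be read off from the intervals. Either the new symbols have no effect on controllability, or the problem is coNP-complete, or it is complete for the universal theory of the reals. The last case occurs as soon as one of the intervals is bounded and bounded away from zero. For the symbols zero, one and arbitrary, we prove this completeness even for single-input systems whose unknown entries are all diagonal. Such a system may be uncontrollable only at weights whose algebraic degree is superpolynomial in its dimension.

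**Index Terms:** Strong structural controllability, pattern matrices, interval systems, computational complexity.

## I. Introduction

Whether a linear system
$$\dot x=Ax+Bu \tag{1}$$
is controllable often has to be decided from partial information about $A$ and $B$. Strong structural controllability, due to Mayeda and Yamada [2], requires controllability of every system consistent with that information. In [2], an entry is known to be zero or known to be nonzero. Jia, van Waarde, Trentelman and Camlibel [1] added a third symbol, for entries about which nothing is known. They showed that two rank tests, each carried out by a color change rule, still decide the question.

A model usually provides more information than these three symbols can record. An integrator has gain one, a conductance is nonnegative, and a component value lies within a tolerance. Such information can change both the answer and the way in which controllability is lost.

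*Example 1:* Consider (1) with
$$A=\begin{bmatrix}0&0&0\\1&0&q\\0&1&p\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\1\end{bmatrix}.$$
Each left eigenvector of $A$ is a multiple of $(1,\lambda,\lambda^2)$. Hence the system is uncontrollable exactly when $\pm i$ are eigenvalues, that is, when $(p,q)=(0,-1)$.

If $q=0$, the system is therefore controllable for every $p$. This conclusion is lost if the ones are recorded merely as nonzero, because $p=1$, $q=0$, $B=(1,0,-1)^T$ is uncontrollable. If $p$ and $q$ are both arbitrary, controllability fails only at non-real modes. This never happens with the three symbols of [1].

We ask how far the set of symbols can be enlarged without losing an efficient test. The contributions are as follows.

1. We classify all extensions by a finite family of intervals with rational or infinite endpoints. For an unrestricted number of inputs, the problem is polynomial, coNP-complete, or complete for the universal theory of the reals ($\forall\mathbb R$). In the polynomial case the new symbols have no effect. Unless $\mathrm P=\mathrm{NP}$, the framework of [1] is thus maximal among these extensions.
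2. We prove $\forall\mathbb R$-completeness for single-input systems whose known entries are $0$ or $1$ and whose unknown entries lie on the diagonal.
3. We construct such systems, of dimension polynomial in $k$, that lose controllability only when some weight has algebraic degree $2^k$.
4. We show that the rank test of [1] extends to known rational entries. What breaks down is the reduction of controllability to rank tests.

Throughout, entries vary independently. Equality constraints between entries are studied in [4], and other system properties in [5].

Section II contains preliminaries, and Section III formulates the problem. The results are stated in Section IV, compared with earlier work in Section V, and proved in Section VI. Section VII concludes.

## II. Preliminaries

We write $i$ for the imaginary unit, $e_k$ for the standard basis vectors, $\mathrm{Id}$ for the identity matrix, and $C^H$ for the conjugate transpose of $C$.

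A *symbol* is a nonempty subset of $\mathbb R$. A number $c$ stands for $\{c\}$, while $\ast=\mathbb R\setminus\{0\}$ and $?=\mathbb R$. An *interval* is a nonempty convex subset of $\mathbb R$, other than $\{0\}$, whose finite endpoints are rational. It may be open, half-open, unbounded or a single point.

A *pattern matrix* $\mathcal M$ is a matrix of symbols. Its pattern class $\mathcal P(\mathcal M)$ consists of the real matrices $M$ with $M_{jk}\in\mathcal M_{jk}$ for all $j,k$. We say that $\mathcal M$ has full row rank if all these matrices do. For symbols $S_k$ and vectors $v_k$, we write $\sum S_kv_k=\{\sum s_kv_k\mid s_k\in S_k\}$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients [6]. Their complements form $\forall\mathbb R$. One has $\mathrm{NP}\subseteq\exists\mathbb R$, and equality is not known. We use three published results.

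**(F1)** Satisfiability is NP-complete for formulas in conjunctive normal form in which each clause has only unnegated or only negated variables [7, Problem LO2].

**(F2)** It is $\exists\mathbb R$-complete to decide whether equations of the forms $\zeta_a=1$, $\zeta_a+\zeta_b=\zeta_c$ and $\zeta_a\zeta_b=1$ have a common solution with all unknowns in $[1/2,2]$ [8].

**(F3)** Let every triple $a<b<c$ in $\{1,\dots,N\}$ be labelled *above* or *below*. It is $\exists\mathbb R$-complete to decide whether there are points $p_k=(x_k,y_k)$ with $x_1<\dots<x_N$ such that, for every triple, $p_b$ lies strictly on the prescribed side of the line through $p_a$ and $p_c$ [9], [10], [6, Sec. 4].

Statement (F3) is simple stretchability in dual form. For the lines $\tau\mapsto x_k\tau+y_k$, the labels and the left-to-right orders of the crossings on each line determine each other.

## III. Problem formulation

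A *structured system* is a pair $(\mathcal A,\mathcal B)$ of pattern matrices of sizes $n\times n$ and $n\times m$. Its *members* are the pairs in $\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)$.

*Definition 2:* A structured system is *strongly structurally controllable*, or briefly *controllable*, if all its members are controllable.

By the Hautus test [3] and the independence of the entries, $(\mathcal A,\mathcal B)$ fails to be controllable exactly when it has a *witness*. This is a pair $(\lambda,z)\in\mathbb C\times\mathbb C^n$ with $z\ne0$ and
$$\lambda z_j\in\sum_k\mathcal A_{kj}z_k\quad(1\le j\le n),\qquad 0\in\sum_k\mathcal B_{kl}z_k\quad(1\le l\le m). \tag{2}$$

For a fixed finite family $\mathcal I$ of intervals, let $\mathrm{SSC}(\mathcal I)$ be the problem of deciding controllability of a given structured system with symbols in $\{0,\ast,?\}\cup\mathcal I$. Both $n$ and $m$ are part of the input. By (2), this problem belongs to $\forall\mathbb R$.

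For $\mathcal I=\varnothing$, controllability is equivalent to full row rank of two explicit pattern matrices [1, Thm. 7]. A color change rule checks each of them in polynomial time [1, Thm. 11].

*Problem 3:* Determine the complexity of $\mathrm{SSC}(\mathcal I)$ for every finite family $\mathcal I$ of intervals.

## IV. Main results

The answer depends on two properties of the family.

*Definition 4:* The family $\mathcal I$ is *inert* if there is a number $c\neq0$ such that every $I\in\mathcal I$ contains both $0$ and $c$. It is *scalable* if at least one of the following holds:

- (S1) Every $I\in\mathcal I$ has $0$ in its closure.
- (S2) No $I\in\mathcal I$ has $\sup I\in(0,\infty)$ or $\inf I\in(-\infty,0)$.

An inert family is scalable. The three cases below are therefore disjoint and exhaustive.

**Theorem 5:** Let $\mathcal I$ be a finite family of intervals.

1. If $\mathcal I$ is inert, then replacing every symbol from $\mathcal I$ by $?$ does not affect controllability. In particular, $\mathrm{SSC}(\mathcal I)$ is solvable in polynomial time.
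2. If $\mathcal I$ is scalable but not inert, then $\mathrm{SSC}(\mathcal I)$ is coNP-complete.
3. If $\mathcal I$ is not scalable, then $\mathrm{SSC}(\mathcal I)$ is $\forall\mathbb R$-complete.

For a single new symbol, this reads as follows.

**Corollary 6:** Let $I$ be an interval. Then $\mathrm{SSC}(\{I\})$ is polynomial if $0\in I$. It is $\forall\mathbb R$-complete if $I$ is bounded and its closure excludes $0$. In all other cases it is coNP-complete.

*Example 7:* The table shows that a family can fall in a higher case than each of its members. It also shows that the third case does not require any exactly known nonzero entry.

| Family $\mathcal I$ | $\mathrm{SSC}(\mathcal I)$ |
|---|---|
| $\{[0,1],[-1,1],[0,\infty)\}$ or $\{[-1,0]\}$ | polynomial |
| $\{(0,1]\}$ or $\{[1,\infty)\}$ or $\{[0,1],[-1,0]\}$ | coNP-complete |
| $\{1\}$ or $\{(1,1000)\}$ or $\{[0,1],[1,\infty)\}$ | $\forall\mathbb R$-complete |

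The general reductions behind Theorem 5 use many inputs. When a known gain is available, one input is enough.

**Theorem 8:** Consider the single-input structured systems with $\mathcal B=e_1+e_3$ and $\mathcal A\in\{0,1,?\}^{n\times n}$ such that:

1. $\mathcal A$ is upper Hessenberg, with all subdiagonal entries equal to $1$.
2. The first two columns have no further nonzero symbol, and every other column has at most one.
3. The symbol $?$ occurs only on the diagonal.

Deciding controllability of these systems is $\forall\mathbb R$-complete. This remains true if $?$ is replaced throughout by $\ast$, or throughout by $[-3,3]$.

These systems are sparse unweighted networks with some unknown self-loops. As in Example 1, their only possible uncontrollable modes are $\pm i$. Consequently, deciding whether all members are stabilizable is $\forall\mathbb R$-complete as well.

The construction also gives a lower bound that needs no complexity assumption.

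**Corollary 9:** For every $k\geq1$ there is a system as in Theorem 8, with $n$ bounded by a polynomial in $k$, that is not controllable, and in which every uncontrollable member has an entry of algebraic degree $2^k$ over $\mathbb Q$.

In particular, all rational members of this system are controllable. The next result locates the step of [1] that fails.

**Proposition 10:** Full row rank of a pattern matrix whose symbols are $\ast$, $?$ and rational numbers can be decided in polynomial time.

Hence, unless $\mathrm P=\mathrm{NP}$, no list of such rank tests computable in polynomial time characterizes controllability of the systems in Theorem 8.

## V. Discussion of existing results

### A. Signs and intervals

If $\mathcal A=0$, controllability means that $\mathcal B$ has full row rank. This is coNP-hard to decide for sign patterns, by Klee, Ladner and Manber [11], and for interval matrices, by Poljak and Rohn [12]. Tsatsomeros [13] studied sign controllability and its hardness. Conditions concerning real eigenvalues of sign patterns appear in [14] and [15].

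Hardness in the second case of Theorem 5 is therefore known when both strict signs are available. We need a separate argument to cover every family in that case, including families such as $\{[0,1],[-1,0]\}$.

Rank problems with interval entries lie in coNP. Indeed, after guessing the signs of a real null vector, the remaining conditions are linear. Unless $\mathrm{NP}=\exists\mathbb R$, the third case of Theorem 5 thus lies beyond the reach of the reductions in [11] and [12]. To our knowledge, neither that case nor the classification has appeared before.

### B. Known entries

The closest predecessor of Theorem 8 is due to Zhang, Xia and Zhan [16, Thm. 1]. They prove that it is NP-hard to decide whether an affinely parameterized family has an uncontrollable member, that is, whether its real structured controllability radius is finite. Their reduction repeats parameters in several entries and uses a growing number of inputs. Theorem 8 gives $\exists\mathbb R$-completeness of this question with independent entries and one input.

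Membership in NP is also asserted in [16], on the ground that a given parameter vector can be checked. Corollary 9 shows that no rational vector of this kind need exist. By Theorem 8, membership would imply $\mathrm{NP}=\exists\mathbb R$.

Proposition 10 is a modest extension of the rule of [1]. Without the symbol $\ast$, it is close to the description by Huang and Zhan [17] of matrices whose completions have constant rank.

Two devices in the proof of Theorem 8 have precedents. The use of equality in a norm bound to enforce several constraints at once is familiar from hardness proofs for the structured singular value [18]. The encoding of a computation by the singularity of a matrix goes back to Valiant [19]. The additional difficulty here is that each real parameter may occur in only one entry.

## VI. Proofs

### A. Proof of Theorem 8

Start from an instance of (F2). For each unknown $\zeta$, add an unknown $\zeta'$ and the equation $\zeta'^2=(\zeta-\frac12)(2-\zeta)$. This gives equations of degree at most two, with rational coefficients, whose real solutions have all coordinates in $[-2,2]$. They are solvable exactly when the instance is. The rest of the construction applies to any equations of this degree with this bound.

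Substitute $\xi=(\zeta+6)/16$ for every unknown, so that all solutions have coordinates in $[1/4,1/2]$. Replace each quadratic monomial $\xi_a\xi_b$ by a new unknown $\xi_c$. Add a further new unknown $\xi_{a'}$ and the equations $\xi_{a'}=\xi_a$ and $\xi_{a'}\xi_b=\xi_c$.

We obtain a system $E$ in unknowns $\xi_1,\dots,\xi_d$ with these properties:

- It consists of affine equations and product equations $\xi_a\xi_b=\xi_c$.
- Each unknown is the first factor of at most one product equation.
- All real solutions lie in $(0,1/2]^d$.

We convert $E$ first into linear equations on a chain of products, then into one complex equation, and finally into a structured system.

Let $N=4d$. For $\theta\in\mathbb R^N$, define
$$w_0(\theta)=1,\qquad w_k(\theta)=(1+i\theta_k)\,w_{k-1}(\theta)\quad(1\le k\le N).$$
For $1\le a\le d$, introduce the linear forms
$$X_a=-i\,(3^{1-a}w_{4a-3}-w_0),\qquad Y_a=3^{1-a}w_{4a-2}.$$
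Let $L$ consist of the following homogeneous linear equations in $w$:

- (L1) $w_{4a}=3^aw_0$ for $1\le a\le d$.
- (L2) The affine equations of $E$, with $X_a$ in place of $\xi_a$ and constant terms multiplied by $w_0$.
- (L3) $Y_a=w_0-X_c+i(X_a+X_b)$ for each product equation $\xi_a\xi_b=\xi_c$.

**Lemma 11:** If $w(\theta)$ satisfies $L$, then $\xi_a=\theta_{4a-3}$ solves $E$. Conversely, every solution of $E$ arises in this way from some $\theta$ with $0<|\theta_k|\le3$ for all $k$.

*Proof:* Under (L1), we have $X_a=\theta_{4a-3}$ and
$$Y_a=1-X_a\theta_{4a-2}+i(X_a+\theta_{4a-2}).$$
Thus (L3) says exactly that $\theta_{4a-2}=X_b$ and $X_aX_b=X_c$. This proves the first claim.

Conversely, let $\xi$ solve $E$, and put $\theta_{4a-3}=\xi_a$. Put $\theta_{4a-2}=\xi_b$ if there is an equation $\xi_a\xi_b=\xi_c$, and $\theta_{4a-2}=1/2$ otherwise. Define real numbers $p,q$ by
$$p+iq=\frac{3}{(1+i\theta_{4a-3})(1+i\theta_{4a-2})}.$$
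Both parameters lie in $(0,1/2]$, so
$$p=\frac{3(1-\theta_{4a-3}\theta_{4a-2})}{(1+\theta_{4a-3}^2)(1+\theta_{4a-2}^2)}\ge\frac{36}{25}>1.$$
Hence $\tau^2-q\tau+(1-p)$ has two nonzero real roots. Take these as $\theta_{4a-1}$ and $\theta_{4a}$. Then $(1+i\theta_{4a-1})(1+i\theta_{4a})=p+iq$.

The four factors belonging to $a$ now have product $3$. This gives (L1), and (L2) and (L3) follow. Each factor has modulus at least one, hence at most three, so $|\theta_k|\le 3$. ∎

Next, put $s_0=w_0$ and $s_k=w_k-w_{k-1}=i\theta_kw_{k-1}$. Since $|w_k|^2=|w_{k-1}|^2+|s_k|^2$, the Euclidean norm of $s=(s_0,\dots,s_N)$ satisfies
$$\|s(\theta)\|=|w_N(\theta)|\ge1. \tag{3}$$
Using $w_k=s_0+\dots+s_k$ and clearing denominators, write $L$ as $Cs=0$, where $C$ has entries in $\mathbb Z[i]$. Let $\gamma=1+\operatorname{tr}(C^HC)$ and $\Pi=\gamma\,\mathrm{Id}-C^HC$. For $\theta,\eta\in\mathbb R^N$, define
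$$f(\theta,\eta)=\gamma\,w_N(\theta)w_N(\eta)-s(\eta)^T\,\Pi\,s(\theta).$$

**Lemma 12:** If $f(\theta,\eta)=0$, then $Cs(\theta)=0$. If $Cs(\theta)=0$, then $f(\theta,-\theta)=0$.

*Proof:* The Hermitian matrix $\Pi$ has eigenvalues in $[1,\gamma]$, and $\Pi s=\gamma s$ exactly when $Cs=0$. If $f(\theta,\eta)=0$, then (3) and the Cauchy–Schwarz inequality give
$$\gamma\,\|s(\theta)\|\,\|s(\eta)\|\le\|s(\eta)\|\,\|\Pi s(\theta)\|.$$
Thus $\|\Pi s(\theta)\|\ge\gamma\|s(\theta)\|$, which forces $Cs(\theta)=0$.

For the second claim, $w(-\theta)$ is the complex conjugate of $w(\theta)$. By (3), we obtain $f(\theta,-\theta)=\|Cs(\theta)\|^2$. ∎

**Lemma 13:** One can construct in polynomial time a system as in Theorem 8 whose $?$ entries correspond bijectively to the coordinates of $(\theta,\eta)$, such that a member is uncontrollable exactly when $f(\theta,\eta)=0$.

*Proof:* We first compute $f$ by a sequence $v_0=1,v_1,\dots,v_T=f$ in which each step has one of two forms:

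- An *addition* is $v_t=v_{t-1}+u\,v_r$, with $r<t$ and $u\in\{\pm1,\pm i\}$.
- A *multiplication* is $v_t=(1+i\tau)v_{t-1}$, where $\tau$ is a coordinate of $(\theta,\eta)$ used in no other step.

Additions with $r=t-1$ can clear or double the current value. By binary expansion, any $\mathbb Z[i]$-linear combination of earlier values can therefore be formed in a number of steps polynomial in the size of its coefficient list.

Begin with $N$ multiplications, which produce $w_1(\theta),\dots,w_N(\theta)$. Write $f=\sum_{k=0}^Nh_kw_k(\eta)$. Each $h_k$ is a $\mathbb Z[i]$-linear combination of $w_0(\theta),\dots,w_N(\theta)$, with coefficients of polynomial bit length. The recursion
$$g_N=h_N,\qquad g_{k-1}=h_{k-1}+(1+i\eta_k)g_k$$
gives $g_0=f$ and uses each $\eta_k$ once. This yields the sequence, with $T$ polynomially bounded.

Let $n=4T$ and $\mathcal B=e_1+e_3$. Put $\mathcal A_{j+1,j}=1$ for $j<n$. For each step $t$, place one further symbol in column $4t$:

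- For an addition, put $\mathcal A_{4r+1+\rho,\,4t}=1$, where $\rho\in\{0,1,2,3\}$ satisfies $i^\rho=-u$.
- For a multiplication, put $\mathcal A_{4t,4t}={?}$, and identify this entry with $\tau$.

All other entries are $0$. Since $4r+1+\rho\le4t$, the pattern has the required form.

Fix a member, and suppose that $z^TA=\lambda z^T$ and $z^TB=0$ with $z\neq0$. Column $j<n$ determines $z_{j+1}$ linearly from $z_1,\dots,z_j$, so we may assume $z_1=1$. Then $z_3=\lambda^2$, and $z^TB=0$ gives $\lambda=\pm i$. After conjugation we may take $\lambda=i$.

Set $z_{n+1}=0$. For $j$ not divisible by $4$, column $j$ says that $z_{j+1}=iz_j$. Suppose inductively that $z_{4r+1+\rho}=i^\rho v_r$ for $r<t$ and $0\le\rho\le3$. Then $iz_{4t}=v_{t-1}$, and column $4t$ reads
$$z_{4t+1}=v_{t-1}+uv_r\qquad\text{or}\qquad z_{4t+1}=(1+i\tau)v_{t-1},$$
according to the type of the step. In both cases $z_{4t+1}=v_t$. For $t=T$, this gives $f=0$.

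Conversely, if $f=0$, the same formulas define a left eigenvector for $\lambda=i$ with $z^TB=0$. ∎

By Lemmas 11–13, the constructed system has an uncontrollable member exactly when $E$ is solvable. In that case it has one whose unknown entries all lie in $[-3,3]\setminus\{0\}$. This proves hardness for all three versions of Theorem 8. Membership in $\forall\mathbb R$ follows from (2). ∎

### B. Proof of Corollary 9

Apply the construction to the equations $\zeta_0=2$ and $\zeta_j^2=\zeta_{j-1}$ for $1\le j\le k$. They are solvable, and all real solutions lie in $[-2,2]^{k+1}$. In each solution, $\zeta_k$ is a root of $\tau^{2^k}-2$, which is irreducible by Eisenstein's criterion. By Lemmas 11–13, every uncontrollable member has an entry equal to $(\zeta_k+6)/16$ for some solution. ∎

### C. Proof of Theorem 5, part 1

Replacing intervals by $?$ enlarges the set of members. It therefore suffices to turn a witness $(\lambda,z)$ of the enlarged system into a witness of the original one.

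Let $W$ be the support of $z$, and let $z'$ be its indicator vector. Put $\lambda'=0$ if $\lambda=0$, and $\lambda'=c$ otherwise, with $c$ as in Definition 4. Fix a column of the original system and list its nonzero symbols in the rows $W$. All of them contain $c$, and all except $\ast$ contain $0$.

Suppose the left-hand side of this column in (2) is zero for $(\lambda,z)$. Then it is zero for $(\lambda',z')$, and the list is not a single $\ast$. If the list has no $\ast$, choose all entries to be zero. Otherwise it has length $r\ge2$. Give one $\ast$ the value $-(r-1)c$, and all other entries the value $c$.

Suppose the left-hand side is nonzero for $(\lambda,z)$. Then it equals $c$ for $(\lambda',z')$, and the list is nonempty. If the list contains $r\ge1$ stars, give each the value $c/r$. If it contains none, give one entry the value $c$. In both cases, set the remaining entries to zero.

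Thus $(\lambda',z')$ is a witness. Polynomial solvability now follows from [1, Thms. 7 and 11]. ∎

### D. Proof of Theorem 5, part 2

The lower bounds use a non-real mode to turn (2) into a problem about vectors in the plane. A *planar system* is a finite list of conditions
$$0\in S_1v_1+\dots+S_rv_r, \tag{4}$$
with $S_k\in\{0,\ast,?\}\cup\mathcal I$. Here $v_1,\dots,v_r$ are distinct names, each denoting an unknown vector in $\mathbb R^2$ or one of the constants $e_1,e_2$. In particular, $v\in\operatorname{span}(v_1,\dots,v_r)$ is the condition $0\in\ast v+{?}v_1+\dots+{?}v_r$.

**Lemma 14:** Suppose that $\mathcal I$ is not inert. From a planar system one can construct in polynomial time an instance of $\mathrm{SSC}(\mathcal I)$ that has a witness exactly when the planar system is solvable.

*Proof:* We first construct a *core*. This is a structured system that has a witness, and such that $z_1,z_2$ form a basis of $\mathbb C$ over $\mathbb R$ in every witness.

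Suppose that $0\notin I$ for some $I\in\mathcal I$. Take
$$\mathcal A_0=\begin{bmatrix}0&0&I\\I&0&0\\0&I&0\end{bmatrix},\qquad\mathcal B_0=\begin{bmatrix}I\\I\\I\end{bmatrix}.$$
For $a\in I$ and $\omega=\exp(2\pi i/3)$, a witness is $(a\omega,(1,\omega,\omega^2))$.

In any witness, $\lambda$ and all $z_k$ are nonzero. The ratios $z_2/z_1$, $z_3/z_2$ and $z_1/z_3$ have the form $\lambda/a_k$ with $a_k\in I$. If $\lambda$ were real, they would have a common sign and product one, so they would be positive. This contradicts $0\in Iz_1+Iz_2+Iz_3$. Hence $\lambda$ and $z_2/z_1$ are non-real.

Now suppose that all intervals contain $0$. Since $\mathcal I$ is finite and not inert, it has members $I\subseteq[0,\infty)$ and $J\subseteq(-\infty,0]$. Take
$$\mathcal A_0=\begin{bmatrix}0&J&\ast&0\\I&0&0&\ast\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad\mathcal B_0=\begin{bmatrix}?&?\\?&?\\\ast&0\\0&\ast\end{bmatrix}.$$
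In a witness, $\mathcal B_0$ forces $(z_1,z_2)\ne0$. The last two columns of $\mathcal A_0$ then force $\lambda\neq0$. The first two give $\lambda z_1=az_2$ and $\lambda z_2=a'z_1$, with $a\in I$ and $a'\in J$. Hence $z_1z_2\ne0$ and $\lambda^2=aa'<0$, so $z_2/z_1$ is non-real. A witness exists: choose $a>0>a'$, $\lambda^2=aa'$ and $z=(a,\lambda,a/\lambda,1)$.

Extend the core as follows, with zeros in all unspecified positions.

- For each unknown $v$, add a state $v$ whose column in $\mathcal A$ has $?$ in rows $1$ and $2$.
- For each unknown $v$, add an input column with $?$ in rows $1$ and $2$, and $\ast$ in row $v$.
- For each condition (4), add an input column with $S_k$ in the row of $v_k$. Rows $1$ and $2$ represent $e_1$ and $e_2$.

In a witness of the extended system, every $z_v$ lies in $\mathbb Rz_1+\mathbb Rz_2$. The restriction to the core is therefore nonzero, and so is a witness of the core. The coordinates of the numbers $z_v$ in the basis $z_1,z_2$ then solve the planar system.

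Conversely, take a solution of the planar system and any witness of the core. Let $z_v$ have coordinates $v$ in the basis $z_1,z_2$. Columns of the first two kinds satisfy (2) because $z_1,z_2$ span $\mathbb C$ over $\mathbb R$. Those of the third kind satisfy it by (4). ∎

*Hardness.* Take a formula as in (F1). For each Boolean variable $k$, introduce unknown vectors $d_k,t_k,f_k$ with
$$t_k\in\operatorname{span}(e_1),\quad t_k\in\operatorname{span}(d_k),\quad f_k\in\operatorname{span}(e_2),\quad f_k\in\operatorname{span}(d_k).$$
For each unnegated clause, require $e_1$ to lie in the span of its vectors $t_k$. For each negated clause, require $e_2$ to lie in the span of its vectors $f_k$.

The vectors $t_k$ and $f_k$ cannot both be nonzero. Hence a solution gives a satisfying assignment, in which variable $k$ is true exactly when $t_k\neq0$. Conversely, from a satisfying assignment take $(d_k,t_k,f_k)=(e_1,e_1,0)$ for true variables and $(e_2,0,e_2)$ for false ones. Lemma 14 gives coNP-hardness.

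*Membership.* Replace each interval $I$ by the cone $\bigcup_{t>0}tI$. If $(A,B)$ is a member of the enlarged system, then $(tA,tB)$ is a member of the original one for all small $t>0$ under (S1), and for all large $t$ under (S2). Controllability is therefore unchanged. Each symbol now restricts only the sign of an entry.

To find a witness nondeterministically, guess the signs of all entries, the support of $z$, and whether $\lambda=0$. Let $\varphi_k,\psi\in[0,1)$ be the arguments of the nonzero numbers among $z_k,\lambda$, measured in full turns.

Move all terms of a column equation in (2) to one side. The nonzero terms have directions of the forms $\varphi_k$, $\varphi_k+\frac12$ and $\psi+\varphi_j+\frac12$. Their magnitudes can be chosen freely, except for at most one, which can be matched by rescaling the others. So the equation is solvable exactly when the corresponding unit vectors have a vanishing combination with all coefficients positive.

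In the plane, this holds exactly when the set of directions is empty, consists of two opposite directions, or lies in no closed half-plane through the origin. A nonempty set lies in such a half-plane exactly when all its members are within half a turn counterclockwise of one member.

These conditions form a Boolean combination, of polynomial size, of rational linear equations and inequalities in $\varphi_k$ and $\psi$. Guess the sign of each affine form that occurs, and check feasibility by linear programming. Existence of a witness is thus in NP. ∎

### E. Proof of Theorem 5, part 3

Since $\mathcal I$ is not scalable, it contains an interval $I$ whose closure excludes $0$. It also contains an interval $J$ with $\sup J\in(0,\infty)$ or $\inf J\in(-\infty,0)$. Negating $(A,B)$ preserves controllability, so after negating all intervals we may assume $\inf I>0$.

If $I$ is a single point, multiply the systems of Theorem 8 by that number, and the proof is complete. Assume from now on that $I$ is not a point. If $I$ is bounded, choose $J=I$.

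Let $K=\{-\beta/\alpha\mid\alpha\in I,\ \beta\in J\}$. For real $x,y$, the condition $0\in Ix+Jy$ means $x\in Ky$. Put $\sigma=-1$ if $\sup J\in(0,\infty)$, and $\sigma=1$ otherwise. Then $\sigma K$ is an interval with more than one point. Its supremum $\kappa$ equals $\sup J/\inf I$ or $-\inf J/\inf I$, respectively, and is a positive rational number. Fix $\rho_0\in(0,1)$ with
$$(\rho_0\kappa,\kappa)\subseteq\sigma K\subseteq(-\infty,\kappa]. \tag{5}$$

The next lemma turns the bound $\kappa$ into a strict comparison of two numbers. It applies whether or not the endpoints belong to the intervals.

**Lemma 15:** There is a fixed finite list of conditions (4), in real scalars $s,t$ and auxiliary real unknowns, with the following properties for $t\ne0$.

1. If the list is solvable in the auxiliary unknowns, then $0<s/t<1$.
2. If $\rho_0^4<s/t<1$, then the list is solvable.

*Proof:* Write $\kappa^4=P/Q$ with positive integers $P,Q$. Take the conditions
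$$\begin{aligned}
&0\in Iv_q+Jt &&(1\le q\le Q),\\
&0\in Iw+Jv_1+\dots+Jv_Q,\\
&0\in I\varepsilon_r+Iu_1+\dots+Iu_P+Jw &&(r=1,2),\\
&0\in Is+Ju_p &&(1\le p\le P),\\
&0\in I\varepsilon_1+I\varepsilon_2,\qquad 0\in\ast\varepsilon_1+\ast t.
\end{aligned} \tag{6}$$
If $I$ is unbounded, then $0\in Ix+Iy$ says exactly that $\operatorname{sign}x=-\operatorname{sign}y$. Two such conditions with an extra unknown express equality of signs. In that case, add conditions saying that $\sigma v_q$, $w$, $\sigma u_p$ and $s$ all have the sign of $t$.

All conditions are invariant under multiplication of the scalars by a common nonzero number. We may thus take $t=1$.

Consider a solution. By the last line of (6), $\varepsilon_1$ and $\varepsilon_2$ are nonzero and have opposite signs. We claim that $\sigma v_q$, $w$, $\sigma u_p$ and $s$ are positive. For unbounded $I$, this was imposed. For bounded $I$, we have $J=I$ and $\sigma=-1$. The first two lines then give $v_q<0$ and $w>0$. The third line, with $\varepsilon_r>0$, makes some $u_p$ negative. The fourth line gives $s>0$ and $u_p<0$ for all $p$. This proves the claim.

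If $S$ is convex and the numbers $x_k$ have a common sign, then $\sum Sx_k=S\sum x_k$. Choose $r$ with $\sigma\varepsilon_r>0$. From (5) and (6), we obtain
$$|v_q|\le\kappa,\qquad w\le\kappa\sum_q|v_q|,\qquad|\varepsilon_r|+\sum_p|u_p|\le\kappa w,\qquad s\le\kappa|u_p|.$$
Therefore
$$Ps\le\kappa\sum_p|u_p|<\kappa^2w\le\kappa^4Q=P,$$
which proves the first statement.

For the second, write $s=\rho^4$ with $\rho_0<\rho<1$. Let $h=\rho\kappa$, an interior point of $\sigma K$, and set
$$v_q=\sigma h,\qquad w=h^2Q,\qquad u_p=\sigma h^3Q/P.$$
The ratios $v_q/t$, $w/\sum v_q$, $(\sum u_p)/w$ and $s/u_p$ all equal $\sigma h\in K$. Take $\varepsilon_1=-\varepsilon_2\ne0$ so small that $(\varepsilon_r+\sum u_p)/w\in K$ for both $r$. Then (6) holds, and the signs are as required. ∎

We now lift this list to the plane. For distinct names $p,q,d$, let $p\prec_dq$ denote the following planar conditions. Substitute $p,q$ for $s,t$, use fresh unknown vectors for the auxiliary scalars, and add the term $?d$ to every condition.

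Suppose that $d\ne0$, and let $\ell:\mathbb R^2\to\mathbb R$ be linear with kernel $\mathbb Rd$. A lifted condition holds exactly when the scalar condition holds for the values of $\ell$. Since $\ell$ is onto, Lemma 15 applies with $s=\ell(p)$ and $t=\ell(q)$, provided $\ell(q)\neq0$.

Given an instance of (F3), introduce unknown vectors $p_1,\dots,p_N$ and impose
$$e_1\in\operatorname{span}(e_2,p_k)\quad(k\le N),\qquad p_k\prec_{e_2}p_{k+1}\quad(k<N). \tag{7}$$
For each triple $a<b<c$, introduce a new unknown vector $d$ and impose
$$e_1\in\operatorname{span}(e_2,d),\qquad p_k\prec_de_2\quad(k=a,b,c). \tag{8}$$
If the label is *below*, add $p_b\prec_dp_a$ and $p_b\prec_dp_c$. If it is *above*, add $p_a\prec_dp_b$ and $p_c\prec_dp_b$. The resulting planar system has size polynomial in $N$.

Suppose it has a solution, with $p_k=(x_k,y_k)$. By (7), we have $x_k\ne0$ and $0<x_k/x_{k+1}<1$. The abscissae are therefore strictly monotone.

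Fix a triple. By (8), $\mathbb Rd$ is the kernel of $\ell(x,y)=y-\mu x$ for some $\mu$. Since $\ell(e_2)=1$, (8) also makes $\ell$ positive at $p_a,p_b,p_c$. For the label *below*, it follows that
$$\ell(p_b)<\min\{\ell(p_a),\ell(p_c)\}.$$
The point of the segment $p_ap_c$ with abscissa $x_b$ thus has a larger value of $\ell$ than $p_b$, and hence a larger ordinate. So $p_b$ lies strictly below the segment. The label *above* is symmetric. Reflecting in the vertical axis if necessary, we obtain a solution of the instance of (F3).

Conversely, let the points $(x_k^0,y_k^0)$ solve that instance. For each triple, let $\mu^0$ be the slope of the line through its outer two points. For $\delta>0$, put
$$p_k=(1+\delta x_k^0,\ 1-\delta+\delta^3y_k^0),\qquad d=(1,\ \delta^2\mu^0).$$
For this $d$ we have
$$\ell(p_k)=1-\delta-\delta^2\mu^0+\delta^3(y_k^0-\mu^0x_k^0).$$
For small $\delta$, the ratio $s/t$ belonging to each imposed relation $\prec$ is less than one, and it tends to one as $\delta\to0$. Hence all these ratios lie in $(\rho_0^4,1)$ when $\delta$ is small enough. The span conditions hold as well. By Lemma 15, the planar system is solvable.

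Since $\mathcal I$ is not inert, Lemma 14 now reduces (F3) to the complement of $\mathrm{SSC}(\mathcal I)$. ∎

### F. Proof of Proposition 10

Let $\mathcal M$ have $p$ rows. Let $c_j$ be its $j$th column with $\ast$ and $?$ replaced by zero. We maintain a subspace $Z$, initially $\mathbb R^p$, and call row $k$ *white* if $z_k\ne0$ for some $z\in Z$. Apply the following rules as long as one of them makes $Z$ smaller.

1. If column $j$ has no $\ast$ or $?$ in a white row, replace $Z$ by $Z\cap c_j^\perp$.
2. Suppose that $Z\subseteq c_j^\perp$, and that in the white rows column $j$ has no $?$ and exactly one $\ast$, in row $k$. Replace $Z$ by $Z\cap e_k^\perp$.

For patterns over $\{0,\ast,?\}$, the second rule is the color change rule of [1]. There are at most $p$ steps, and $Z$ is always the orthogonal complement of some of the vectors $c_j$ and $e_k$. The procedure therefore takes polynomial time.

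By induction, $Z$ contains the left kernel of every matrix in $\mathcal P(\mathcal M)$. If the procedure ends with $Z=\{0\}$, then $\mathcal M$ has full row rank.

Otherwise, choose $z\in Z$ outside finitely many proper subspaces, so that $z_k\neq0$ for all white $k$, and $z^Tc_j\ne0$ whenever $Z\not\subseteq c_j^\perp$. To make $z$ a left null vector, the $\ast$ and $?$ entries in the white rows of column $j$ must contribute $-z^Tc_j$.

If there are no such entries, this number is zero by the first rule. If there is only a single $\ast$, it is nonzero by the second rule. In every other case these entries can contribute any real number. Hence $z^TM=0$ for some $M\in\mathcal P(\mathcal M)$. ∎

## VII. Conclusions

We have classified strong structural controllability for every extension of the symbols of [1] by finitely many intervals with rational or infinite endpoints. For an unrestricted number of inputs, an extension either has no effect or makes the problem coNP-hard. If the family is not scalable, the problem is $\forall\mathbb R$-complete. With one known gain, this already happens for a single input and a single pair of modes.

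Two questions remain. The first is the complexity for a fixed number of inputs when the family is not inert and contains no single point. The second is the classification of extensions by nonconvex symbols.
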